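# A Harmonic Factorization of the Interior-Point Newton System in Time-Invariant Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interior-point solver for Model Predictive Control (MPC) spends most of its time on one structured linear system. Poupard, Heath and Güttel proved that GMRES with their Hamiltonian preconditioner solves this system in at most $n_x+1$ iterations, where $n_x$ is the number of states, provided that the state matrix $A$ is nonsingular. For a dense plant and horizon $N$ this amounts to $O(Nn_x^3)$ operations, as does the Riccati recursion. In this paper we consider time-invariant plants with $n_u\le n_x$ inputs and fixed stage weights and constraint matrices. We express the predictions over blocks of about $n_x/n_u$ stages through $O(n_x)$ fixed harmonics, and derive a complete factorization. With box constraints on all states and inputs it costs $O(Nn_x^2n_u)$ operations, after which GMRES terminates in one iteration in exact arithmetic. The total work is that of $O(n_u)$ Hamiltonian iterations instead of $n_x+1$. The matrix $A$ may be singular and the plant need not be controllable. For a variant of the factorization, with correctly rounded offline data, we bound the rounding error polynomially in the dimensions and the norms of the data and of the powers of $A$.

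*Key words:* Predictive control, Interior-point methods, Preconditioning, Toeplitz matrices, Computational complexity.

## 1 Introduction

Linear MPC computes its control action by solving a quadratic program at each sampling instant. Interior-point methods (IPMs) reduce this program to a short sequence of Newton systems. The dynamics and the constraint matrices are the same in all of them, but the barrier weights change from stage to stage and from one system to the next. The cost of accommodating these weights limits the size of plant that can be controlled in real time.

The standard tool is the Riccati recursion (Rao et al., 1998), which is linear in the horizon and cubic in the number of states. It underlies current serial and parallel solvers (Frison and Diehl, 2020; Pas and Patrinos, 2025). Eliminating the states gives algorithms that are quadratic in the number of states but superlinear in the horizon (Frison, 2015). The partial condensing of Axehill (2015) interpolates between the two. Time invariance has been exploited through deadbeat feedback (Jerez et al., 2012), banded null-space bases (Yang et al., 2019; Pfeiffer and Righetti, 2021) and the Brunovsky form (Yang et al., 2025). When all states are constrained, these methods still spend a cubic number of operations per stage on carrying the barrier weights into the new coordinates.

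Krylov methods offer another route. Poupard et al. (2021) constructed an incomplete LU factorization from the Hamiltonian form of the Newton system. Their Theorem 6.1 states that, with this preconditioner, GMRES terminates in at most $n_x+1$ iterations. The construction needs $A^{-1}$, and singular plants, such as those with delays, are treated by a shift for which no bound is proved.

Here we improve that theorem. For box constraints we obtain a preconditioner for which one iteration suffices, for every $A$, and whose construction costs as much as $O(n_u)$ of the Hamiltonian iterations. Any exact factorization gives termination in one iteration, so the substance of the result is its price, $O(Nn_x^2n_u)$. To our knowledge this is the first bound for the fully state-constrained Newton system of a general time-invariant plant that is both linear in $N$ and quadratic in $n_x$. The gain over the Riccati recursion is of order $n_x/n_u$, so there is no gain in order when $n_u$ is proportional to $n_x$.

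The method is a form of partial condensing, and the new step is a fast way to form the block Hessians. Its ingredients are classical: the Krylov chains of Luenberger (1967) and the circulant embedding of Toeplitz matrices. The latter was used for matrix-vector products in predictive control by Schmitz et al. (2024). Discrete transforms were used to assemble interior-point equations, for sum-of-squares problems, by Roh and Vandenberghe (2006).

Section 2 sets out the Newton system. Section 3 derives the harmonic decomposition, and Section 4 turns it into a factorization. Section 5 proves the main theorem and discusses how far its cost could be lowered. Section 6 treats rounding errors.

## 2 MPC formulation

We abbreviate $n=n_x$ and $m=n_u$. Norms are Euclidean or spectral, and matrices with no rows or no columns are allowed. Until Section 6 we count exact arithmetic operations and square roots, and regard roots of unity as available constants.

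### 2.1 Problem formulation

With $w_k=(x_k,u_k)$ and $x_0$ given, consider

$$
\begin{aligned}
\min\quad&\tfrac12x_N^TPx_N+\tfrac12\sum_{k=0}^{N-1}\left(x_k^TQx_k+u_k^TRu_k\right)\\
\text{s.t.}\quad&x_{k+1}=Ax_k+Bu_k,\qquad Cw_k\le\bar c,\qquad x_N\in\mathcal X_f ,
\end{aligned}\tag{1}
$$

where $Q,P\succeq0$, $R\succ0$, $C$ has $n_c$ rows and $\mathcal X_f$ is a polyhedron. Put $\theta=(w_0,\dots,w_{N-1},x_N)$. After the slacks and the inequality multipliers are eliminated, an IPM step requires the solution of

$$
\begin{bmatrix}\mathcal H&\mathcal F^T\\ \mathcal F&0\end{bmatrix}
\begin{bmatrix}\Delta\theta\\ \Delta\lambda\end{bmatrix}
=-\begin{bmatrix}r_\theta\\ r_\lambda\end{bmatrix}.\tag{2}
$$

The blocks of $\mathcal F\theta$ are $-x_0$ and $Ax_k+Bu_k-x_{k+1}$, and

$$\mathcal H=\operatorname{diag}(W_0,\dots,W_{N-1},P_N),\qquad W_k=\operatorname{diag}(Q,R)+C^T\Sigma_kC .$$

The positive diagonal matrices $\Sigma_k$ hold the barrier weights. The matrix $P_N$ includes the barrier term of $\mathcal X_f$ and is regarded as input data.

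Factor $\operatorname{diag}(Q,R)=E_0^TE_0$ once, and let $E$ be $E_0$ stacked on $C$. Then (2) satisfies the following assumption, with $p=n+m+n_c$, $D_k=\operatorname{diag}(I,\Sigma_k)$ and $\sigma=\lambda_{\min}(R)$.

**Assumption 2.1.** *The real matrices $A$, $B$ and $E=[E_x\ \ E_u]\in\mathbb R^{p\times(n+m)}$ are given and do not depend on $k$, and $1\le m\le n\le p$. Moreover $P_N\succeq0$ and*

$$W_k=E^TD_kE\succeq\sigma\operatorname{diag}(0,I_m),\qquad k=0,\dots,N-1,$$

*where the $D_k$ are nonnegative diagonal matrices and $\sigma>0$.*

For box constraints, as in Poupard et al. (2021), we have $p=O(n)$. A computation is called *offline* if it depends only on $A$, $B$, $E$ and $N$.

### 2.2 Reduced system

Let $\mathcal Z$ map an input sequence $u\in\mathbb R^{Nm}$ to the trajectory $\theta$ that it generates from $x_0=0$. The columns of $\mathcal Z$ form a basis of $\ker\mathcal F$. Let $\bar\theta$ be the solution of $\mathcal F\bar\theta=-r_\lambda$ with zero inputs. Substituting $\Delta\theta=\bar\theta+\mathcal Zu$ in (2) gives

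$$Hu=f,\qquad H=\mathcal Z^T\mathcal H\mathcal Z,\qquad f=-\mathcal Z^T(r_\theta+\mathcal H\bar\theta).\tag{3}$$

The state rows of (2) then determine $\Delta\lambda$ by a backward recursion with $A^T$. Forming $f$, multiplying a vector by $H$, and recovering $(\Delta\theta,\Delta\lambda)$ from $u$ each take $O(Nnp)$ operations. None of them involves $A^{-1}$.

From now on $x_k$ denotes the state generated by $u$ from $x_0=0$, and $y_k=E_xx_k+E_uu_k$. Thus

$$u^THu=\sum_{k=0}^{N-1}y_k^TD_ky_k+x_N^TP_Nx_N,\qquad y_k^TD_ky_k\ge\sigma\|u_k\|^2 .\tag{4}$$

## 3 Harmonic decomposition

Set

$$L=\min\{N,\lceil n/m\rceil\},\qquad K=\lceil N/L\rceil,\qquad s=Lm .$$

We will repeatedly use the inequalities

$$s\le2n,\qquad KL\le2N,\qquad Ks\le2Nm,\qquad n\le s\ \text{ if }K>1.\tag{5}$$

Let $t_b=bL$ for $b<K$ and $t_K=N$. Block $b<K$ consists of the $\ell_b=t_{b+1}-t_b\le L$ stages starting at $t_b$, and $v_b$ is the vector of its inputs. For a matrix $G$ with $n$ rows, write

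$$\mathcal K_t(G)=[A^{t-1}G\ \ \cdots\ \ AG\ \ G].$$

### 3.1 Orthogonal block coordinates

We describe the state at the start of each block in orthonormal coordinates, as is customary for time-varying realizations (Dewilde and van der Veen, 1998). Let $S_0$ be the $n\times0$ matrix and let $\xi_0$ be empty. For $b=0,\dots,K-1$, a Householder factorization gives

$$[A^{\ell_b}S_b\ \ \ \mathcal K_{\ell_b}(B)]=[0\ \ S_{b+1}]\,O_b ,\tag{6}$$

where $O_b$ is orthogonal and $S_{b+1}$ has $\min\{n,mt_{b+1}\}\le s$ columns. No rank condition is needed. Define $\zeta_b$, $\eta_b$ and $\xi_{b+1}$ by

$$\zeta_b=\begin{bmatrix}\xi_b\\ v_b\end{bmatrix},\qquad \begin{bmatrix}\eta_b\\ \xi_{b+1}\end{bmatrix}=O_b\zeta_b ,\tag{7}$$

with the partition of (6). Each $O_b$ has order at most $2s$. Induction on $b$ shows that $x_{t_b}=S_b\xi_b$ and that the map

$$(v_0,\dots,v_{b-1})\mapsto(\eta_0,\dots,\eta_{b-1},\xi_b)$$

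is orthogonal. In particular,

$$S_b=\mathcal K_{t_b}(B)\,\Pi_b\quad\text{for some }\Pi_b\text{ with orthonormal columns}.\tag{8}$$

We treat the terminal cost as block $K$, with $O_K=I$, $\eta_K=\zeta_K=\xi_K$, and $v_K$, $\xi_{K+1}$ empty.

For $b<K$ and $k<\ell_b$, let $\Phi_{b,k}$ be the matrix with $y_{t_b+k}=\Phi_{b,k}\zeta_b$. Then (4) reads $u^THu=\sum_{b=0}^K\zeta_b^TH_b\zeta_b$, where

$$H_b=\sum_{k<\ell_b}\Phi_{b,k}^TD_{t_b+k}\Phi_{b,k}\quad(b<K),\qquad H_K=S_K^TP_NS_K.\tag{9}$$

Evaluating this sum term by term costs $O(Lps^2)$ operations per block. We will remove the factor $L$.

### 3.2 Harmonic form of the predictions

The response to the inputs of a block is a convolution. The next lemma allows the response to its initial state to be written as a convolution too, with at most $2m$ fictitious inputs. This holds however unbalanced the controllability indices are.

**Lemma 3.1.** *Let $K>1$. In $O(Nmn^2)$ operations one can compute $G\in\mathbb R^{n\times q}$, with $q\le2m$, such that the range of $\mathcal K_L(G)$ contains that of $\mathcal K_N(B)$.*

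**Proof.** Order the vectors $A^tBe_j$, $0\le t<N$, $1\le j\le m$, first by $t$ and then by $j$. Keep those that are independent of their predecessors. Generating the vectors and making this selection by Gaussian elimination costs $O(Nmn^2)$.

If $A^tBe_j$ depends on its predecessors, multiplication by $A$ shows that $A^{t+1}Be_j$ does too. The vectors kept are therefore $A^tBe_j$, $0\le t<\kappa_j$, for some integers with $\sum_j\kappa_j\le n$. Let the columns of $G$ be the vectors $A^{iL}Be_j$ with $i\ge0$ and $iL<\kappa_j$. Every vector kept is then a column of $\mathcal K_L(G)$, and

$$q=\sum_j\lceil\kappa_j/L\rceil\le n/L+m\le2m.\qquad\square$$

Let $\rho_l=\exp(\pi\mathrm il/L)$, $0\le l<2L$. For any matrices $h_t$, $|t|<L$, put

$$\hat h_l=\frac1{2L}\sum_{|t|<L}\rho_l^{-t}h_t .$$

The indices $t$ are distinct modulo $2L$, so $h_t=\sum_l\rho_l^t\hat h_l$. Hence, for any vectors $g_j$ and $0\le k<L$,

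$$\sum_{j=0}^{L-1}h_{k-j}g_j=\sum_{l=0}^{2L-1}\rho_l^k\,\hat h_l\,\hat g_l,\qquad \hat g_l=\sum_{j=0}^{L-1}\rho_l^{-j}g_j.\tag{10}$$

**Theorem 3.2.** *There are $r\le6s$, a matrix $Y\in\mathbb C^{p\times r}$, a matrix $\Lambda=\operatorname{diag}(z_1,\dots,z_r)$ and matrices $Z_b$ such that*

$$\Phi_{b,k}=Y\Lambda^kZ_b,\qquad 0\le b<K,\quad0\le k<\ell_b.\tag{11}$$

*The $z_i$ are the numbers $\rho_l$, each repeated $m+q\le3m$ times. All of $S_b$, $O_b$, $Y$ and $Z_b$ can be computed offline in $O(Nmnp)$ operations.*

**Proof.** Take $G$ from Lemma 3.1 if $K>1$, and take $G$ empty ($q=0$) if $K=1$. By (8), for each $b<K$ there is $J_b$ with $S_b=\mathcal K_L(G)J_b$. Split $J_b$ into $L$ blocks $J_{b,0},\dots,J_{b,L-1}$ of $q$ rows each. Then

$$E_xA^kx_{t_b}=\sum_{j=0}^{L-1}E_xA^{L-1+k-j}G\,J_{b,j}\xi_b .$$

Let $h^u_t$ be $0$ for $t<0$, $E_u$ for $t=0$, and $E_xA^{t-1}B$ for $t>0$. Adding the response to the inputs of the block gives $y_{t_b+k}=\sum_{j<L}h_{k-j}g_j$, with

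$$h_t=[\,h_t^u\ \ \ E_xA^{L-1+t}G\,],\qquad g_j=\begin{bmatrix}u_{t_b+j}\\ J_{b,j}\xi_b\end{bmatrix}.$$

Inputs beyond the horizon are set to zero. Now (10) gives (11), where $Y=[\hat h_0\ \cdots\ \hat h_{2L-1}]$ and $Z_b$ is the matrix of the map $\zeta_b\mapsto(\hat g_0,\dots,\hat g_{2L-1})$. Also $r=2L(m+q)\le6s$.

It remains to count operations. The matrices $A^tB$ and $A^tG$ for $t<2L$, and the $h_t$, cost $O(Lmnp)$. The $\hat h_l$ cost $O(L^2mp)=O(Lnp)$ by direct summation. For each block in turn we find $J_b$ by elimination, form

$$A^{\ell_b}S_b=\big(A^{\ell_b}\mathcal K_L(G)\big)J_b$$

from the stored matrices $A^tG$, carry out (6), and form $Z_b$. By (5), this costs $O(ns^2)$ per block and $O(Nmn^2)$ in total. $\square$

### 3.3 Block Hessians

Collect the weights that row $a$ of $E$ receives during block $b$ in the polynomial

$$d_{b,a}(z)=\sum_{k<\ell_b}(D_{t_b+k})_{aa}\,z^k .$$

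Since $\Phi_{b,k}$ is real, its transpose equals its conjugate transpose. Substituting (11) in (9) and summing over $k$ first gives

$$H_b=Z_b^*\Gamma_bZ_b,\qquad(\Gamma_b)_{ij}=\sum_{a=1}^p\overline{Y_{ai}}\;d_{b,a}(\bar z_iz_j)\;Y_{aj}.\tag{12}$$

The products $\bar z_iz_j$ take only the $2L$ values $\rho_l$. The sum over the stages can therefore be tabulated once and shared by all entries of $\Gamma_b$.

Fix $\omega\in(2,3]$ such that matrices of order $d$ can be multiplied in $O(d^\omega)$ operations. Ordinary multiplication corresponds to $\omega=3$.

**Lemma 3.3.** *Given the offline data, $H_0,\dots,H_K$ can be computed in $O(Nnp\,m^{\omega-2})$ operations.*

**Proof.** For one block, the table of all $d_{b,a}(\rho_l)$ costs $O(pL^2)$ by direct summation. The matrix $\Gamma_b$ consists of the $4L^2$ submatrices

$$\hat h_l^*\operatorname{diag}_a\!\big(d_{b,a}(\bar\rho_l\rho_{l'})\big)\,\hat h_{l'} .$$

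Each $\hat h_l$ has $p$ rows and at most $3m$ columns, so each submatrix costs $O(pm^{\omega-1})$. The product $Z_b^*\Gamma_bZ_b$ costs $O(s^\omega)$. By (5) and $m\le n\le p$,

$$KL^2pm^{\omega-1}\le4Nnp\,m^{\omega-2},\qquad Ks^\omega=O(Nmn^{\omega-1})=O(Nnp\,m^{\omega-2}).\tag{13}$$

Finally, $H_K$ costs $O(n^2s^{\omega-2})$, and $s^{\omega-2}\le Nm^{\omega-2}$. $\square$

## 4 Complete factorization

We now eliminate the variables $\eta_b$ in turn. Starting from an empty $X_0$, compute for $b=0,\dots,K$ the matrix $T_b$ and its Cholesky factorization

$$T_b=O_b\left(H_b+\begin{bmatrix}X_b^TX_b&0\\0&0\end{bmatrix}\right)O_b^T
=\begin{bmatrix}U_b&F_b\\0&X_{b+1}\end{bmatrix}^T\begin{bmatrix}U_b&F_b\\0&X_{b+1}\end{bmatrix}.\tag{14}$$

The factor is partitioned according to $(\eta_b,\xi_{b+1})$. Define the square matrix $\mathcal U$ of order $Nm$ by

$$\mathcal Uu=\big(U_b\eta_b+F_b\xi_{b+1}\big)_{b=0}^K .\tag{15}$$

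The next lemma allows for perturbations, which will be needed in Section 6.

**Lemma 4.1.** *Run (14) with $H_b+\Delta_b$ in place of $H_b$, where the $\Delta_b$ are symmetric and $\sum_b\|\Delta_b\|\le\delta<\sigma$. Then the recursion is well defined, and*

$$(\sigma-\delta)I\preceq T_b\preceq(\|H\|+\delta)I\quad\text{for all }b,\qquad\|\mathcal U^T\mathcal U-H\|\le\delta .$$

*In particular, $\mathcal U^T\mathcal U=H$ when there are no perturbations.*

**Proof.** Let $v=(v_0,\dots,v_b)$ and $\psi_b(v)=\sum_{j\le b}\zeta_j^T(H_j+\Delta_j)\zeta_j$. Without the perturbations, $\psi_b(v)$ is a partial sum of the nonnegative terms in (4), evaluated at $u=(v,0)$. It therefore lies between $\sigma\|v\|^2$ and $\|H\|\|v\|^2$. Since $\|\zeta_j\|\le\|v\|$,

$$(\sigma-\delta)\|v\|^2\le\psi_b(v)\le(\|H\|+\delta)\|v\|^2.\tag{16}$$

Suppose that the steps before $b$ are well defined. By (7) and (14), for $j<b$,

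$$\zeta_j^T(H_j+\Delta_j)\zeta_j+\|X_j\xi_j\|^2=\|U_j\eta_j+F_j\xi_{j+1}\|^2+\|X_{j+1}\xi_{j+1}\|^2 .$$

Summing these identities gives

$$\psi_b(v)=\sum_{j<b}\|U_j\eta_j+F_j\xi_{j+1}\|^2+(O_b\zeta_b)^TT_b(O_b\zeta_b).\tag{17}$$

The vectors $\eta_0,\dots,\eta_{b-1},\zeta_b$ are orthonormal coordinates for $v$. Fix $\zeta_b$.

First choose $\eta_{b-1},\dots,\eta_0$ successively so that the squares in (17) vanish. This is possible because $U_j$ is nonsingular and $\xi_{j+1}$ is determined by $\zeta_b$ and the choices already made. As $\|v\|\ge\|\zeta_b\|$, (16) gives the lower bound on $T_b$, so step $b$ is well defined. Choosing instead $\eta_0=\dots=\eta_{b-1}=0$ gives $\|v\|=\|\zeta_b\|$ and the upper bound.

For $b=K$, (17) says that $\|\mathcal Uu\|^2=u^THu+\sum_j\zeta_j^T\Delta_j\zeta_j$. This proves the last claim. $\square$

Algorithm 1 collects the steps. The vector $f$ is partitioned as $(f_0,\dots,f_K)$ in the same way as $u=(v_0,\dots,v_K)$.

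**Algorithm 1** Harmonic factorization and solution of (3)

*Offline data:* $Y$, $Z_b$, $O_b$, $S_K$. *Input:* $D_0,\dots,D_{N-1}$, $P_N$, $f$.

1. **Block Hessians.** Evaluate the polynomials $d_{b,a}$. Form $H_b$ for $b<K$ by (12), and $H_K$ by (9).
2. **Factorization.** Run (14) for $b=0,\dots,K$.
3. **Computation of $\tilde f=\mathcal U^{-T}f$.** Let $a_0$ be empty. For $b=0,\dots,K$, set
$$\begin{bmatrix}\alpha\\ \alpha'\end{bmatrix}=O_b\begin{bmatrix}a_b\\ f_b\end{bmatrix},\qquad\tilde f_b=U_b^{-T}\alpha,\qquad a_{b+1}=\alpha'-F_b^T\tilde f_b .$$
4. **Computation of $u=\mathcal U^{-1}\tilde f$.** For $b=K,\dots,0$, set
$$\eta_b=U_b^{-1}(\tilde f_b-F_b\xi_{b+1}),\qquad\begin{bmatrix}\xi_b\\ v_b\end{bmatrix}=O_b^T\begin{bmatrix}\eta_b\\ \xi_{b+1}\end{bmatrix}.$$

Step 4 inverts (15) directly. To verify step 3, note that for every $u$,

$$a_b^T\xi_b+f_b^Tv_b=\tilde f_b^T(U_b\eta_b+F_b\xi_{b+1})+a_{b+1}^T\xi_{b+1}.$$

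Summing over $b$ gives $f^Tu=\tilde f^T\mathcal Uu$, as required.

## 5 Harmonic/GMRES method

### 5.1 Convergence and cost

For comparison, we list the closest earlier bounds for a dense plant with box constraints on all states and inputs, using ordinary matrix multiplication.

1. The Riccati recursion (Rao et al., 1998) takes $O(Nn^3)$ operations.
2. Condensing followed by a dense factorization takes $O(N^2n^2m+N^3m^3)$ operations (see Frison, 2015).
3. The Brunovsky Riccati recursion (Yang et al., 2025) takes *time* $O(n^3+Nn^2m)$ on $N$ processors. Its operation count is $O(Nn^3)$, because every stage weight is transformed separately.
4. The Hamiltonian/GMRES method (Poupard et al., 2021) takes at most $n+1$ iterations of $O(Nn^2)$ operations each, for nonsingular $A$.

We use $\mathcal U^T$ and $\mathcal U$ as left and right preconditioners for (3), and obtain the main result.

**Theorem 5.1.** *Let Assumption 2.1 hold, with $A$, $B$ and $N\ge1$ otherwise arbitrary. After an offline computation of $O(Nmnp)$ operations, the preconditioner $\mathcal U$ is constructed in*

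$$O(Nnp\,m^{\omega-2})$$

*operations. It occupies $O(Nmn)$ storage, and $\mathcal U^{-1}$ and $\mathcal U^{-T}$ are applied in $O(Nmn)$ operations. In exact arithmetic, preconditioned GMRES terminates after at most one iteration, and yields the solution of (2) in $O(Nnp)$ further operations.*

*In particular, for box constraints and ordinary matrix multiplication, (2) is solved in*

$$O(Nn_x^2n_u)$$

*operations, including the offline computation from $A$, $B$ and $E$.*

**Proof.** Theorem 3.2 gives the offline cost, and Lemma 3.3 gives the cost of step 1. Step 2 consists of $O(K)$ products and Cholesky factorizations of order at most $2s$. Each takes $O(s^\omega)$ operations by block recursion (Bunch and Hopcroft, 1974), so step 2 is covered by (13).

The matrices $U_b$, $F_b$ and $O_b$ have $O(Ks^2)=O(Nmn)$ entries in total, which also bounds the cost of steps 3 and 4. By Lemma 4.1, $\mathcal U^{-T}H\mathcal U^{-1}=I$. The minimal polynomial of the preconditioned matrix thus has degree one, and GMRES terminates after at most one iteration (Saad and Schultz, 1986). The remaining operations are those of Section 2.2. For the last statement take $p=O(n)$ and $\omega=3$. $\square$

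**Remark 5.2.** The Hamiltonian preconditioner contains the blocks $BR_k^{-1}B^T$, where $R_k$ is the input block of $W_k$. Forming them explicitly by ordinary products already takes order $Nn^2m$ operations. For box constraints, Theorem 5.1 therefore gives a complete factorization at the order of cost of writing down the incomplete one.

The theorem of Poupard et al. does not use the common factor $E$ of the stage weights, whereas Theorem 5.1 does. Section 2.1 shows that every Newton system of (1) has such a factor.

### 5.2 Long horizons

With fast matrix multiplication, forming the $W_k$ and running the Riccati recursion costs $O(Npn^{\omega-1})$. Theorem 5.1 improves this by the factor $(n/m)^{\omega-2}$. On long horizons the full factor $n/m$ is recovered for every $\omega$.

**Proposition 5.3.** *Under Assumption 2.1, if $N\ge2n^2/m$, then $\mathcal U$ can be constructed from the offline data in $O(Nmp\,n^{\omega-2})$ operations.*

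**Proof.** In this case $n\le s\le2n$, $K\ge n$ and $K=O(Nm/n)$. The tables for all blocks form a single product of a $pK\times L$ matrix with an $L\times2L$ matrix. This costs $O(pKL^{\omega-1})$, and $L\le n$.

Group the pairs $(i,j)$ by the value of $\bar z_iz_j$. Each group contains $2L(m+q)^2\ge n$ pairs. By (12), the entries of $\Gamma_0,\dots,\Gamma_{K-1}$ in the group with value $\rho_l$ form the matrix product

$$\big[\overline{Y_{ai}}Y_{aj}\big]_{(i,j),\,a}\ \cdot\ \big[d_{b,a}(\rho_l)\big]_{a,\,b}.$$

Forming the left factors costs $O(r^2p)$. All three dimensions of each product are at least $n$. Cutting the factors into tiles of order $n$, we evaluate all the products in $O(r^2pKn^{\omega-3})=O(Kpn^{\omega-1})$ operations. The rest of steps 1 and 2 costs $O(Kn^\omega)$. The total is $O(Kpn^{\omega-1})$. $\square$

### 5.3 Comparison with dense systems

The remaining factor $m$ has a simple explanation.

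**Proposition 5.4.** *Let $m$ divide $n$, let $p\ge n$, and let $N=Kn/m$. Take any $C_0\in\mathbb R^{(p-m)\times n}$ and any nonnegative diagonal matrices $\Sigma_1,\dots,\Sigma_{K-1}$. There is a system satisfying Assumption 2.1 for which*

$$H=\operatorname{diag}\big(I+C_0^T\Sigma_1C_0,\ \dots,\ I+C_0^T\Sigma_{K-1}C_0,\ I\big).$$

**Proof.** Let $(A,B)$ be the shift register that stores the last $L=n/m$ inputs, so that $x_{bL}=v_{b-1}$. Take $E=\operatorname{diag}(C_0,I_m)$ and $P_N=0$. Set $D_{bL}=\operatorname{diag}(\Sigma_b,I_m)$ for $1\le b<K$, and $D_k=\operatorname{diag}(0,I_m)$ at all other stages. The formula follows from (4). $\square$

One Newton system can thus contain $Nm/n-1$ independent dense systems of weighted normal equations. Forming and factoring each in the standard way costs $O(pn^{\omega-1})$, or $O(Nmp\,n^{\omega-2})$ in total. This matches Theorem 5.1 for $\omega=3$ and Proposition 5.3 for every $\omega$. A solver of lower order would also improve on the standard method for such batches of dense systems. This is a reduction and not an unconditional lower bound.

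## 6 Convergence under rounding errors

The matrices $J_b$ in Theorem 3.2 are coordinates in a Krylov basis and can be very large. In this section we give a second harmonic form that avoids this difficulty. Put

$$\gamma=\max\Big\{\|B\|,\ \|E\|,\ \max_{0\le t\le N}\|A^t\|\Big\}\ge1,\qquad\beta=\max\Big\{\|P_N\|,\ \max_k\|D_k\|\Big\}.$$

We call a quantity *moderate* if its norm is at most $(2Np\gamma)^c$ for an absolute constant $c$. By (4) and (8), $H/\beta$ and the $S_b$ are moderate.

### 6.1 A bounded harmonic form

**Lemma 6.1.** *There is a representation (11) with $r\le5s$ and $|z_i|=1$ in which $Y$ and all the $Z_b$ are moderate.*

**Proof.** If $K=1$, the representation of Theorem 3.2 has these properties, since $G$ is empty. Let $K>1$. For each $z$ with $z^N=1$ and each $j\le m$, define

$$\varphi_{z,j}=\sum_{t=0}^{N-1}z^{-t-1}A^tBe_j .$$

With $\tilde B=(I-A^N)B$, shifting the summation index gives

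$$A\varphi_{z,j}=z\varphi_{z,j}-\tilde Be_j.\tag{18}$$

Let $\Psi$ have these $Nm$ vectors as columns. By Fourier inversion, $\mathcal K_N(B)$ equals $N^{-1/2}\Psi$ times a unitary matrix.

Let $\nu=\operatorname{rank}\Psi\le n$, and choose a submatrix $\Xi$ of $\nu$ columns that maximizes $\det(\Xi^*\Xi)$. Write $\Psi=\Xi M$. Replacing column $i$ of $\Xi$ by column $j$ of $\Psi$ multiplies this determinant by $|M_{ij}|^2$. Hence $|M_{ij}|\le1$ and $\|M\|\le\sqrt{nNm}$. Since $\mathcal K_{t_b}(B)$ consists of columns of $\mathcal K_N(B)$, (8) yields

$$S_b=\Xi J_b',\qquad\|J_b'\|\le\sqrt{nm}.$$

By (18), $A\Xi=\Xi\Lambda_0-\tilde B\Theta$, where $\Lambda_0$ is diagonal and unitary and the columns of $\Theta$ are coordinate vectors. Induction on $k$ gives

$$E_xA^kS_b=E_x\Xi\,\Lambda_0^kJ_b'-\sum_{j<k}E_xA^{k-1-j}\tilde B\,\Theta\Lambda_0^jJ_b'.$$

The first term already has the form (11), with $\nu\le s$ harmonics. The second term, together with the response to the inputs of the block, is a convolution with

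$$h_t=[\,h_t^u\ \ h_t'\,],\qquad g_j=\begin{bmatrix}u_{t_b+j}\\ \Theta\Lambda_0^jJ_b'\xi_b\end{bmatrix}.$$

Here $h_t'=-E_xA^{t-1}\tilde B$ for $t>0$, and $h'_t=0$ otherwise. Formula (10) represents this convolution by $4s$ further harmonics.

The matrices $E_x\Xi$, $h_t$, $\Theta$ and $J_b'$ are moderate. Formula (10) takes sums of fewer than $2L$ terms with coefficients of modulus at most one. Thus $Y$ and the $Z_b$ are moderate. $\square$

Selecting columns by volume is the principle behind strong rank-revealing factorizations (Gu and Eisenstat, 1996). Any selection with $|M_{ij}|\le2$ serves equally well here.

Formula (12) remains valid, but there may now be $r^2$ distinct points $\bar z_iz_j$. We evaluate $d_{b,a}$ at these points by Taylor expansion about a grid, following Anderson and Dahleh (1996). Write a point as $e^{\mathrm i(\vartheta+\chi/L)}$, where $\vartheta$ is a multiple of $\pi/(4L)$ and $|\chi|\le\pi/8<1/2$. Then

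$$d_{b,a}\big(e^{\mathrm i(\vartheta+\chi/L)}\big)=\sum_{j\ge0}\frac{(\mathrm i\chi)^j}{j!}\sum_{k<\ell_b}\Big(\frac kL\Big)^je^{\mathrm ik\vartheta}\,(D_{t_b+k})_{aa}.\tag{19}$$

Let $\varepsilon$ be the unit roundoff. We keep the terms $j<j_*=\lceil\log_2(1/\varepsilon)\rceil$ and add them in order of decreasing $j$. The inner sums are computed once for each of the $8L$ grid points. The coefficients $(\mathrm i\chi)^j/j!$ and $(k/L)^je^{\mathrm ik\vartheta}$ belong to the offline data.

### 6.2 Convergence proof

We assume that the offline data are the exact quantities rounded to working precision, and we do not count the cost of obtaining them. Steps 1 and 2 of Algorithm 1 use Lemma 6.1 and (19). They are performed with ordinary matrix products in standard floating-point arithmetic, without overflow or underflow. Imaginary parts of the computed $H_b$ are discarded, and symmetric matrices are stored by one triangle.

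Let $\widehat{\mathcal U}$ be the matrix (15) defined by the computed $\widehat U_b,\widehat F_b$ and the exact coordinates (7).

We use the following standard result (Higham, 2002, Sect. 10.1). If $T$ is positive definite of order $d$ and $20d^{3/2}\kappa_2(T)\varepsilon\le1$, then floating-point Cholesky factorization runs to completion. The computed factor is the exact factor of a symmetric matrix within $O(d^2\varepsilon\|T\|)$ of $T$.

**Theorem 6.2.** *There is an absolute constant $c$ with the following property. Suppose that Assumption 2.1 holds and that*

$$\tau=(2Np\gamma)^c\,\varepsilon\,\beta/\sigma\le\tfrac14 .$$

*Then, in the model above, the factorization runs to completion in $O(Nmnp\log(1/\varepsilon))$ operations, and*

$$\|I-\widehat{\mathcal U}^{-T}H\,\widehat{\mathcal U}^{-1}\|\le2\tau .$$

*Consequently, $j$ exact GMRES iterations on the system preconditioned by $\widehat{\mathcal U}$ reduce its residual norm by a factor of at most $(2\tau)^j$.*

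**Proof.** For each row and block, (19) costs $O((L^2+r^2)j_*)$. The total is $O(Kps^2j_*)=O(Nmnp\,j_*)$, which also covers (12), $H_K$ and (14).

Since $\sigma\le\gamma^2\beta$, the hypothesis implies $\varepsilon\le(2Np\gamma)^{2-c}$. For large $c$, the usual error bounds for sums of moderately many terms therefore apply.

*Errors in step 1.* Each inner sum in (19) has modulus at most $L\beta$ and is computed with error $O(L^2\varepsilon\beta)$. The $j$th outer term has modulus at most $2^{-j}L\beta$ and passes through $j+O(1)$ further roundings. The truncation error is at most $2\varepsilon L\beta$. Every value of $d_{b,a}$ is thus obtained with error $O(L^2\varepsilon\beta)$.

By Lemma 6.1, (12) combines moderately many of these values with moderate coefficients. Likewise, $H_K$ combines the entries of $P_N$ with moderate coefficients. The computed block Hessians therefore satisfy $\|\widehat H_b-H_b\|\le e_0$, where $e_0/(\varepsilon\beta)$ is moderate.

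*Errors in step 2.* Put $e=e_0+c_1s^2\varepsilon\|H\|$, where $c_1$ is a sufficiently large absolute constant. Since $(K+1)e/(\varepsilon\beta)$ is moderate, we can fix $c$ so that

$$(K+1)e\le\tau\sigma\le\sigma/4.\tag{20}$$

We claim that each step of (14) runs to completion, and that the computed factors are the exact factors for $H_b+\Delta_b$, with $\Delta_b$ symmetric and $\|\Delta_b\|\le e$.

Assume this for the steps before $b$. Let $T_b'$ be the matrix in (14) formed exactly from $H_b$, $O_b$ and the computed $\widehat X_b$. Lemma 4.1, with the perturbations from index $b$ onwards set to zero, gives

$$\tfrac34\sigma I\preceq T_b'\preceq2\|H\|I .$$

Both $H_b$ and $\widehat X_b^T\widehat X_b$ are positive semidefinite, so each has norm at most $2\|H\|$. Forming $T_b'$ in floating point involves a fixed number of sums and products of matrices of order at most $2s$. The computed matrix $\widehat T_b$ therefore satisfies

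$$\|\widehat T_b-T_b'\|\le e_0+\tfrac12c_1s^2\varepsilon\|H\|\le\sigma/4 .$$

Hence $\frac12\sigma I\preceq\widehat T_b\preceq3\|H\|I$. By (20),

$$\varepsilon\,\kappa_2(\widehat T_b)\le\frac{6\varepsilon\|H\|}{\sigma}\le\frac{3}{2c_1s^2}.$$

For large $c_1$, the Cholesky factorization thus runs to completion with backward error at most $\frac12c_1s^2\varepsilon\|H\|$. The computed factor is the exact factor of $T_b'+\Delta$, with $\Delta$ symmetric and $\|\Delta\|\le e$. Taking $\Delta_b=O_b^T\Delta O_b$ proves the claim.

*The preconditioned matrix.* Lemma 4.1 and (20) give $\|\widehat{\mathcal U}^T\widehat{\mathcal U}-H\|\le\tau\sigma$. As $H\succeq\sigma I$, we have $\|\widehat{\mathcal U}^{-1}\|^2\le1/((1-\tau)\sigma)$. Therefore

$$\|I-\widehat{\mathcal U}^{-T}H\,\widehat{\mathcal U}^{-1}\|\le\frac{\tau}{1-\tau}\le2\tau .$$

The residual bound follows by using the polynomial $(1-z)^j$ in the minimization property of GMRES. $\square$

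**Remark 6.3.** The bound involves neither $A^{-1}$ nor any measure of controllability. If the powers of $A$ grow at most polynomially and $\beta/\sigma$ is fixed, the required number of bits grows only logarithmically with $N$.

By contrast, the matrix produced by the Hamiltonian preconditioner can be exponentially ill-conditioned for such plants. Take the scalar system in which $A$, $B$ and all weights equal one. The recursion (18)–(19) of Poupard et al. (2021) then generates Fibonacci numbers. Their triangular preconditioned matrix has the eigenvalue $1$ and an eigenvalue of modulus $2,5,13,\dots$ for $N=1,2,3,\dots$.

## 7 Conclusion

We have shown that the Newton system of time-invariant MPC, with box constraints and $n_u\le n_x$, can be solved exactly in $O(Nn_x^2n_u)$ operations. The bound of $n_x+1$ GMRES iterations for nonsingular $A$ is replaced by one iteration for arbitrary $A$, with total work equal to that of $O(n_u)$ of the earlier iterations. Fixed polyhedral constraints are covered at a cost linear in their number. The saving comes from a harmonic form of the predictions, in which the barrier weights of a whole block enter through one short table per constraint.

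The results are asymptotic. The constants have not been optimized and no timings are claimed. The rounding analysis covers the factorization with correctly rounded offline data, but not the errors made within GMRES, and its bound grows with the largest barrier weight. Whether the same operation count can be reached for time-varying dynamics, or for unrelated dense stage weights, remains open.
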